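# The Price of Boosting Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosted density estimation is analyzed with a weak learner that maximizes a weighted sum of likelihoods, but it is run with one that maximizes a weighted sum of log-likelihoods. We ask what any reweighting scheme can obtain from the second learner. For a class of $M$ densities, we show that coming within $D$ nats of the best $K$-component mixture takes $M^{\ln K/(\ln K+D)}$ calls, up to lower-order factors. If the weights are fixed in advance, as in bagging, the optimal exponent is $\ln K/D$. The upper bounds hold for arbitrary data, with no weak learnability assumption. The lower bounds hold even for bounded densities and estimators that need not output mixtures.

## 1 Introduction

Boosting builds a density estimate by mixing simple models. Given data $z_1,\dots,z_n$ and a class $\mathcal H$ of densities, it seeks a mixture $F$ of members of $\mathcal H$ with small loss $L(F)=-\frac1n\sum_i\ln F(z_i)$. Rosset and Segal [16] derived the gradient step for this loss: add the $h\in\mathcal H$ that maximizes $\sum_i h(z_i)/F(z_i)$. Their implementation maximizes $\sum_i \ln h(z_i)/F(z_i)$ instead, since weighted maximum likelihood is what a Bayesian network learner provides. They give only a heuristic argument for the exchange.

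Later theory has not closed this gap. The rates in [10, 20] assume that the greedy or gradient step can be solved. AdaGAN [19] assumes that each new component approximates a reweighted target, and [5] assumes a weak classifier. Other reweighting and resampling schemes have been studied empirically [13, 15, 18]. The closest general guarantee we know is the reduction of Ashtiani, Ben-David and Mehrabian [3], which runs a single-component learner on all partitions of a sample. For $|\mathcal H|=M$ it makes $M^{O(K/\epsilon^2)}$ distinct calls to learn $K$-component mixtures to accuracy $\epsilon$ in total variation.

In this paper we ask whether maximum likelihood can be boosted by *some* choice of weights, and at what price. The question is in the spirit of Hazan and Koren [8], who determined the value of an optimization oracle in online learning. We find the exact exponents:

| Weights | Calls needed for excess loss $D$ | Excess loss with $M^\lambda$ calls, $0<\lambda\le1$ |
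|---|---|---|
| Adaptive (boosting) | $M^{\ln K/(\ln K+D)}$ | $(1/\lambda-1)\ln K$ |
| Fixed in advance (bagging) | $M^{\ln K/D}$ | $(1/\lambda)\ln K$ |

Excess loss is measured against the best $K$-component mixture, and factors $M^{o(1)}\mathrm{poly}(n)$ are suppressed. For example, $\sqrt M$ calls achieve half the per-observation likelihood of the best two-component mixture, and no larger fraction can be guaranteed. Throughout this range of budgets, adaptivity is worth exactly $\ln K$ nats.

We describe an algorithm that grows subsamples one observation at a time and randomly discards those that the learner fits poorly. It resembles sequential decoding [2] and "go with the winners" search [1]. Its analysis combines Shtarkov's sum [17], Gallager's fractional-power bound [6] and Lyons' second moment method on trees [12].

We then prove matching lower bounds by hiding the good components behind decoys, a strategy familiar from oracle bounds in convex geometry [4]. Finally, we return to Bayesian networks. We show that with a fixed graph and small steps, the weights of [16] drive the mixture back to a single network.

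## 2 A boosting algorithm for maximum likelihood learners

Assume that $n\ge2$ and that each $z_i$ has positive density under some member of $\mathcal H$. A *learner with slack* $\xi\in[0,1]$ is a deterministic map that takes a probability vector $q$ and returns an $h\in\mathcal H$ with
$$\sum_i q_i\ln h(z_i)\ \ge\ \sup_{h'\in\mathcal H}\sum_i q_i\ln h'(z_i)-\xi .$$
It is *exact* if $\xi=0$. A *booster* is a randomized algorithm that accesses $\mathcal H$ only by calling the learner, and outputs a mixture of the returned densities. It is *non-adaptive* if its queries do not depend on earlier answers.

For a sequence $v=(i_1,\dots,i_t)\in[n]^t$, let $h_v$ be the learner's answer on the empirical weights of $v$. For a function $r$, write $r[v]=\prod_{s}r(z_{i_s})$. Then
$$h_v[v]\ge e^{-\xi t}\,h[v]\qquad\text{for all }h\in\mathcal H. \tag{1}$$
Fix $\epsilon\in(0,1]$. Our upper bounds hold for any $M\ge1$ such that
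$$\#\{h_v: v\in[n]^t\}\le Me^{\epsilon t}\qquad\text{for all }t\ge1. \tag{2}$$
For a finite class we may take $M=|\mathcal H|$. Section 5 treats infinite classes.

We measure a weak model against the current fit $F$ by the power mean
$$\|h/F\|_p=\Big(\frac1n\sum_i\big(h(z_i)/F(z_i)\big)^p\Big)^{1/p},\qquad 0<p\le1 .$$
The weak learnability condition of [16] is $\|h/F\|_1>1$. The sufficient condition for progress in [7, Theorem 1] uses the geometric mean, which is the limit $p\to0$. The intermediate orders will trade accuracy against calls.

Call $h$ *useful* if $\|h/F\|_1>e^\epsilon$. To look for a useful model, we give each sequence $v$ of length $t\ge1$ the score
$$\phi(v)=n^{-t}\Big(e^{-3\epsilon t}\,(h_v/F)[v]\Big)^p ,$$
which costs one call to compute. Let $\pi(\emptyset)=1$ and $\pi(vi)=\min\{\pi(v),\phi(vi)\}$, where $vi$ is $v$ followed by $i$.

The algorithm is given in Fig. 1, where $\delta\in(0,1)$ is the failure probability and $R=1+\lceil 3n(1+\ln n)/\epsilon^2\rceil$. It does not need to know $M$. Each call is followed by $O(n)$ density evaluations and arithmetic operations.

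---

**Search**$(F)$

1. Put the empty sequence on a stack.
2. While the stack is non-empty, pop a sequence $v$, and for $i=1,\dots,n$:
   - (a) Call the learner on $vi$. If $h_{vi}$ is useful, return it.
   - (b) Otherwise push $vi$ with probability $\pi(vi)/\pi(v)$.
3. Report failure.

**Boost**

1. Set $F=\frac1n\sum_i h_{(i)}$, the average of the fits to single observations.
2. Repeat:
   - (a) Run Search$(F)$ up to $\lceil\ln(R/\delta)/(p\epsilon)\rceil$ times, until it returns some $h$.
   - (b) If every run fails, output $F$ and stop.
   - (c) Replace $F$ by the best $(1-\alpha)F+\alpha h$ with $0\le\alpha\le1$.

---

Figure 1: Boosting a maximum likelihood learner

## 3 Training data performance

Let $F^*=\sum_{k=1}^K\gamma_kh_k$ be a mixture of members of $\mathcal H$ with finite loss. Draw $i$ uniformly, and then draw a label $k$ with probability $\gamma_kh_k(z_i)/F^*(z_i)$. Let $I(F^*)$ be the mutual information between $i$ and $k$. It is at most $\ln K$, and is smaller when the components overlap.

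We start with an optimality condition. Its case $p=1$ is the classical one [11, 16].

**Lemma 1** *If $F$ is positive on the data, then*
$$L(F)-L(F^*)\le\max_k\ln\|h_k/F\|_p+(1/p-1)\,I(F^*).$$

*Proof:* Let $\bar\gamma$ be the marginal law of $k$, and let $\mu_k$ be the law of $i$ given $k$. Then $I=I(F^*)=\mathbb E\ln(n\mu_k(i))$. With probability one,
$$\frac{F^*(z_i)}{F(z_i)}=\frac{h_k(z_i)}{F(z_i)}\cdot\frac{\gamma_k}{\bar\gamma_k}\cdot\frac1{n\mu_k(i)} .$$
Put $a=\mathbb E\ln(h_k(z_i)/F(z_i))$. Since $\mathbb E\ln(\gamma_k/\bar\gamma_k)\le0$, we get $L(F)-L(F^*)\le a-I$. By Jensen's inequality conditional on $k$,
$$pa-I=\mathbb E\ln\frac{(h_k(z_i)/F(z_i))^p}{n\mu_k(i)}\le p\max_k\ln\|h_k/F\|_p .$$
Eliminating $a$ proves the lemma. $\square$

The next lemma is a line search estimate of a standard kind (compare [20]).

**Lemma 2** *Step 2(c) with a useful $h$ lowers the loss by at least $\epsilon^2/(3n)$. Consequently Boost has at most $R$ rounds.*

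*Proof:* Let $r_i=h(z_i)/F(z_i)$ and $s=1-e^{-\epsilon}$. With $\alpha=s/(n+s)$, the decrease in $nL$ is
$$\sum_i\ln\Big(1+\frac{sr_i}n\Big)-n\ln\Big(1+\frac sn\Big)\ \ge\ \ln(1+se^\epsilon)-s\ =\ \epsilon-1+e^{-\epsilon}\ \ge\ \frac{\epsilon^2}3 .$$
By (1), the initial fit has $F(z_i)\ge e^{-\xi}h(z_i)/n$ for every $i$ and every $h\in\mathcal H$. The loss can therefore decrease by at most $\ln n+\xi$ in total. $\square$

Our main lemma says that if some model has an advantage of order $p$, then about $M^p$ calls find a model with an advantage of order $1$.

**Lemma 3** *(a) The expected number of calls made by Search is at most $nM^p/(1-e^{-p\epsilon})$.*

*(b) If some $h\in\mathcal H$ has $\|h/F\|_p\ge e^{4\epsilon+\xi}$, then Search returns a useful model with probability at least $1-e^{-p\epsilon}$.*

*Proof:* Toss the coins of step 2(b) in advance for the whole tree of sequences, including those whose fits are useful, with the convention $0/0=0$. Call $v$ *alive* if all coins on its path from the root succeed. This has probability $\pi(v)$.

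(a) Let $\mathcal N_t$ be the set of $v\in[n]^t$ for which $h_v$ is not useful. Every $h$ satisfies $\sum_{v\in[n]^t}n^{-t}(h/F)[v]=\|h/F\|_1^t$. Summing this over the distinct non-useful fits and using (2) gives
$$\sum_{v\in\mathcal N_t}n^{-t}\,(h_v/F)[v]\le Me^{2\epsilon t}. \tag{3}$$
By concavity of $x\mapsto x^p$,
$$\sum_{v\in\mathcal N_t}\pi(v)\le\sum_{v\in\mathcal N_t}\phi(v)\le e^{-3p\epsilon t}\big(Me^{2\epsilon t}\big)^p=M^pe^{-p\epsilon t}.$$
Every popped sequence of length $t\ge1$ is alive and belongs to $\mathcal N_t$. Each pop costs at most $n$ calls. Summing over $t$ and adding the root proves (a). In particular, Search terminates almost surely.

(b) Let $\nu$ be the distribution on $[n]$ proportional to $(h(z_i)/F(z_i))^p$, extended to sequences as a product. By (1) and the hypothesis,
$$\phi(v)\ge e^{p\epsilon|v|}\,\nu(v). \tag{4}$$
All sums below range over sequences with $\nu(v)>0$. By (4), these have $\pi(v)>0$. Define
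$$Z_T=\sum_{|v|=T,\ v\text{ alive}}\frac{\nu(v)}{\pi(v)},$$
so that $\mathbb EZ_T=1$.

If $u$ is the longest common prefix of $v$ and $v'$, then both are alive with probability $\pi(v)\pi(v')/\pi(u)$. Write $u^-$ for the parent of $u$. Expanding $1/\pi(u)$ as a telescoping sum along the path to $u$ gives
$$\mathbb EZ_T^2=1+\sum_{1\le|u|\le T}\nu(u)^2\Big(\frac1{\pi(u)}-\frac1{\pi(u^-)}\Big).$$
A term vanishes unless $\pi(u)=\phi(u)$, in which case (4) bounds it by $\nu(u)e^{-p\epsilon|u|}$. Hence $\mathbb EZ_T^2\le1/(1-e^{-p\epsilon})$. By Cauchy–Schwarz, $\Pr(Z_T>0)\ge1-e^{-p\epsilon}$ for every $T$.

So, with at least this probability, there are alive sequences of every length. A run that fails has popped every alive sequence, so on this event Search cannot fail. $\square$

**Theorem 1** *Let $0<p\le1$. With probability at least $1-\delta$, the output of Boost satisfies, simultaneously for all finite mixtures $F^*$,*
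$$L(F)\le L(F^*)+(1/p-1)\,I(F^*)+4\epsilon+\xi .$$
*The expected number of calls is*
$$O\Big(M^p\,\frac{n^2\ln n}{p^2\epsilon^4}\,\ln\frac n{\epsilon\delta}\Big).$$

*Proof:* In a round where the hypothesis of Lemma 3(b) holds, Boost stops with conditional probability at most $\delta/R$. There are at most $R$ rounds. With probability at least $1-\delta$, the output therefore has $\|h/F\|_p<e^{4\epsilon+\xi}$ for all $h\in\mathcal H$, and Lemma 1 applies. The call count follows from Lemmas 2 and 3(a). $\square$

With $p=1$, an exact learner reaches the global optimum to any accuracy, with a number of calls linear in $M$. With $p=\ln K/(\ln K+D)$, it comes within $D+4\epsilon$ of every $K$-component mixture, and the dependence on $M$ is smaller than that of listing the class.

The same lemmas give a bound for bagging.

**Theorem 2** *Fix $\lambda>0$. Given $M$, a non-adaptive booster can make $M^\lambda\,\mathrm{poly}(n,1/\epsilon,\ln M,\ln\frac1\delta)$ calls and, with probability at least $1-\delta$, achieve for all finite mixtures $F^*$*
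$$L(F)\le L(F^*)+I(F^*)/\lambda+4\epsilon+\xi .$$

*Proof:* Set
$$p=\frac{\lambda}{1+\lambda},\qquad A=\Big(\frac{4nM}{\epsilon}\Big)^{1+\lambda},\qquad T=\Big\lceil\frac{\ln A+1/p}{\epsilon}\Big\rceil .$$
Draw $R$ batches, each of $\lceil4nA^p\ln(R/\delta)\rceil$ independent uniform sequences in $[n]^T$. Call the learner on all their non-empty prefixes and on all single observations. Since $A^p=(4nM/\epsilon)^\lambda$, this is within the budget. Now run Boost, but in round $j$ look for a useful model among the fits from batch $j$ and the single-observation fits. The current $F$ is independent of batch $j$.

Suppose that $\|h/F\|_p\ge e^{4\epsilon+\xi}$ for some $h\in\mathcal H$, and that no single-observation fit is useful. Let $r=e^{-3\epsilon-\xi}h/F$. By (1), $r(z_i)\le n$ for all $i$.

Let $v_t$ be the length-$t$ prefix of one random sequence. The process $r[v_t]^pe^{-p\epsilon t}$ is a submartingale starting at $1$. Stop it when $r[v_t]\ge A$, or at time $T$. If $P$ is the probability of reaching $A$ by time $T$, then
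$$1\le P\,(nA)^p+A^pe^{-p\epsilon T}\le P\,nA^p+\tfrac12 .$$
Thus $P\ge1/(2nA^p)$.

When $A$ is reached, (1) gives $(h_{v_t}/F)[v_t]\ge Ae^{3\epsilon t}$. By (3) and Markov's inequality, the probability that this inequality ever holds with a non-useful fit is at most
$$\sum_{t\ge1}\frac{Me^{-\epsilon t}}A\le\frac M{\epsilon A}=\frac1{4nA^p}.$$
Each sequence therefore yields a useful fit with probability at least $1/(4nA^p)$, and the batch fails with probability at most $\delta/R$. Conclude as in Theorem 1, noting that $1/p-1=1/\lambda$. $\square$

## 4 Optimality of the exponents

In this section the domain is finite and densities are taken relative to the uniform distribution. We allow queries to put arbitrary real weights on the whole domain, and each answer reveals the returned density completely.

**Theorem 3** *Fix an integer $K\ge2$, a number $D>0$, and $0<\lambda<\ln K/(\ln K+D)$. There is a constant $C$ such that the following holds as $M\to\infty$. For every booster making at most $M^\lambda$ calls, there are a class of at most $M$ densities with values in $[1/C,C]$, an exact learner, $n\le C\ln^2M$ observations and a $K$-component mixture $F^*$ such that, with probability $1-o(1)$,*
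$$L(F)\ge L(F^*)+D .$$
*For non-adaptive boosters the same holds whenever $0<\lambda<\ln K/D$.*

*Proof:* We treat the two cases together.

*Constants.* Let $G=e^D$. By the hypothesis on $\lambda$, we can choose $B>KG$ with $\lambda\ln V<\ln K$, where $V=B$ in the adaptive case and $V=B/K$ in the non-adaptive case. Then choose $\beta,\tau,\zeta,\eta\in(0,1/2)$, in this order, so small that
$$B':=(1-\beta)B>KG,\qquad(1-2\tau)\ln B'+2\tau\ln\beta>\ln(KG),$$
$$\kappa:=\mathrm{kl}(1-\zeta\,\|\,1/K)>\lambda\ln V,\qquad\ln(KG)+\zeta\tau\ln\eta<0 .$$
Here kl is the binary relative entropy, so $\kappa\to\ln K$ as $\zeta\to0$.

*The hidden components.* For an integer $s$ fixed below, let $m$ be the least multiple of $K$ with $m\ge2Bs(s+1)$. The domain is $[m]\times[N]$, where $N=\lceil2G\rceil$. Let $g$ be the density on $[N]$ that equals $G$ at $1$ and is constant elsewhere, so $1/2\le g\le G$. The data are the points $(x,1)$ for $x\in[m]$.

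Let $S_1,\dots,S_K$ be a uniformly random partition of $[m]$ into equal blocks, and put
$$h_k(x,y)=\big(\eta+(1-\eta)K\,\mathbf 1\{x\in S_k\}\big)\,g(y).$$
The equal mixture of these is $F^*(x,y)=g(y)$, so $L(F^*)=-D$.

*The decoys.* Let $b=\lfloor m/B\rfloor$. The decoys are the constant density $1$ and the densities
$$d_A(x,y)=\beta+(1-\beta)\frac mb\,\mathbf 1\{x\in A\},$$
where $A$ ranges over a family of $b$-element sets. In the adaptive case the family is fixed independently of the partition, and every $s$-subset of $X=[m]$ lies in some member. In the non-adaptive case we require this only of the $s$-subsets of each block $X=S_k$.

In both cases $|X|=mV/B$. A random $b$-subset of $X$ contains a given $s$-subset with probability at least
$$\Big(\frac{b-s}{|X|}\Big)^s\ge V^{-s}\Big(1-\frac1{2s}\Big)^s\ge\frac{V^{-s}}2 .$$
By a union bound, $\lceil2V^s(s\ln m+1)\rceil$ sets suffice for each $X$. The decoys and hidden components thus form a class of size at most $K\lceil2V^s(s\ln m+1)\rceil+K+1$. Take the largest $s$ for which this is at most $M$. Then $s=(1+o(1))\ln M/\ln V$ and $m=O(\ln^2M)$. All the densities are bounded above and below by positive constants.

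*Which queries can return $h_k$.* Given a query, let $q$ be its marginal on $[m]$, and let $J$ consist of the $s$ heaviest points under $q$, with ties broken by index. Say that the query *exposes* $S_k$ if
$$q(S_k^c)<\zeta\tau\quad\text{and}\quad q(J^c)>\tau .$$
We claim that otherwise some decoy strictly beats $h_k$. The weighted log-likelihood of $h_k$ is at most $\ln(KG)+q(S_k^c)\ln\eta$. If $q(S_k^c)\ge\zeta\tau$, this is negative, and the constant density beats $h_k$. In the remaining case, $q(S_k^c)<\tau$ and $q(J^c)\le\tau$. Some decoy has $A\supseteq J\cap S_k$, so $q(A^c)\le2\tau$. Its weighted log-likelihood is at least $(1-2\tau)\ln B'+2\tau\ln\beta>\ln(KG)$. This proves the claim.

*Exposure is rare.* Fix a query with $q(J^c)>\tau$, and let $\sigma>0$ be the smallest weight in $J$. Put $a_x=\min(1,q_x/\sigma)$ and
$$W=\sum_xa_x=s+q(J^c)/\sigma .$$
Exposure implies $\sum_{x\notin S_k}a_x<\zeta\tau/\sigma\le\zeta W$.

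Suppose first that the points join blocks independently and uniformly, and let $Y_x=\mathbf 1\{x\in S_k\}$. Since $a_x\in[0,1]$, Jensen's inequality gives $\mathbb Ee^{\theta a_xY_x}\le(\mathbb Ee^{\theta Y_x})^{a_x}$. Chernoff's bound then gives
$$\Pr\Big(\sum_xa_xY_x\ge(1-\zeta)W\Big)\le e^{-\kappa W}\le e^{-\kappa s}.$$
The balanced vector of block sizes is the most likely of at most $(m+1)^K$ possibilities. Conditioning on it multiplies the bound by at most $(m+1)^K$.

*Conclusion.* Run the booster against an exact learner for the decoys alone, with ties broken in a fixed order. Its queries are independent of the partition. In the adaptive case this holds because the decoys are, and in the non-adaptive case because the queries ignore the answers. The probability that some query exposes some block is therefore at most
$$M^\lambda K(m+1)^Ke^{-\kappa s}=M^{\lambda-\kappa/\ln V+o(1)}=o(1).$$
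Outside this event, the run against the full class, with the same order on the decoys, is identical. The output is then a mixture of decoys. Every decoy has average $1$ over the data, so $L(F)\ge0$ by Jensen's inequality. Averaging gives a fixed partition with the required property. $\square$

Neither restricting the output to mixtures nor measuring training loss is responsible for this obstruction.

**Corollary 1** *Let $K,D,\lambda$ be as in either case of Theorem 3, and let $M$ be large. Consider any sample size $n$ and any algorithm of the corresponding kind that makes at most $M^\lambda$ calls and outputs an arbitrary density $F$. There are a class of at most $M$ densities, bounded above and below by positive constants, an exact learner and a $K$-component mixture $F^*$ such that, on $n$ independent draws from $F^*$,*
$$\mathbb E\,\mathrm{KL}(F^*\|F)\ge D.$$

*Proof:* Use the construction with $G=e^{D'}$, where $D'>D$ is small enough that $\lambda$ remains admissible. The exposure argument used only $g\le G$, so we may change $g$ and $N$. Let $g$ equal $G$ on a uniformly random subset of $[N]$ of size $\rho N$, and be constant elsewhere. For a fixed rational $\rho<1/G$ close enough to $1/G$, we have $D'':=\mathrm{KL}(g\|1)>D$.

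The sample from $F^*=g$ is independent of the partition, so the run against the decoys still exposes a block with probability $o(1)$. Condition on the sample, the partition and the algorithm's coins. These determine that run and its output $F$.

The conditional mean $\bar g$ of $g$ is at most $G$. By symmetry it is constant, and hence at most $N/(N-n)$, on the unobserved values of $y$. Thus
$$\mathrm{KL}(\bar g\|1)\le\ln\frac N{N-n}+\frac{nG\ln G}N .$$
The conditional expectation of $\mathrm{KL}(g\|F)$ is $D''-\int\bar g\ln F\ge D''-\mathrm{KL}(\bar g\|1)$. The real run coincides with this one unless a block is exposed, and its divergence is always non-negative. Taking $N$ large and averaging finishes the proof. $\square$

For densities bounded in this way, training and test loss differ by $O(\sqrt{\ln M/n})$ in expectation, uniformly over all mixtures. This is the usual symmetrization and contraction bound [14]. Theorems 1 and 2 therefore match Corollary 1, and the table in Section 1 also describes the optimal test performance.

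## 5 Boosting Bayesian networks

Let $\mathcal H$ consist of networks on $d$ categorical variables whose graphs lie in a set $\mathcal G$ and have at most $c$ table entries in total. The tables may be constrained, for instance by a lower bound on their entries. Without a constraint the class contains all point masses, as noted in [16], and minimizing training loss is trivial.

Suppose the learner selects a graph and computes its tables from the weighted counts. On a sequence of length $t$, these counts form a vector of at most $c$ non-negative integers with sum $dt$. For any $x\in(0,1)$, there are at most $x^{-dt}(1-x)^{-c}$ such vectors. Taking $x=e^{-\epsilon/d}$ verifies (2) with
$$M=|\mathcal G|\,(1+d/\epsilon)^c .$$
Theorems 1 and 2 thus apply to real-valued tables. An imperfect structure search costs only its slack $\xi$.

The weights $w_i=1/F(z_i)$ carry no such guarantee. Take the two observations $0^d$ and $1^d$, and edgeless networks with entries in $[1/4,3/4]$. From the uniform start, the weighted fit is again uniform, so the implemented algorithm of [16] stops at once. Its excess loss over a two-component mixture is at least $d\ln(3/2)-\ln2$.

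A common remedy in boosting is to replace the line search by many small steps. Here that undoes the boosting altogether. Let $h_w$ be the exact fit for positive weights $w$. On a fixed graph, $h_w(z_i)$ is a product of ratios of weighted counts, so it is positive and locally Lipschitz in $w$. This remains true for binary variables with entries clipped to an interval.

**Proposition 1** *On a finite domain, suppose each $h_w(z_i)$ is positive and locally Lipschitz in $w$. Start from the uniform distribution and iterate $F\leftarrow(1-\alpha_t)F+\alpha_th_w$ with $w_i=1/F(z_i)$. There is an $\alpha_0>0$ such that, if $0\le\alpha_t\le\alpha_0$ and $\sum_t\alpha_t=\infty$, then $F$ converges on the data to a single model $h^*\in\mathcal H$. This model minimizes $\sum_i1/h(z_i)$ over $\mathcal H$.*

*Proof:* Take densities to be probability mass functions, so that $w_i\ge1$. Put $x_i=w_ih_w(z_i)$ and
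$$\Phi(w)=\max_{h\in\mathcal H}\sum_iw_i\ln h(z_i)+\sum_i(w_i\ln w_i-w_i).$$
The first term is convex and has the continuous subgradient $(\ln h_w(z_i))_i$. Hence $\Phi$ is strictly convex, with locally Lipschitz gradient $\partial_i\Phi=\ln x_i$. It grows superlinearly, so the set $\Omega$ of $w\ge1$ at which $\Phi$ is at most its initial value is compact.

A step of size $\alpha$ sends $w_i$ to $w_i'=w_i/(1+\alpha(x_i-1))$. On $\Omega$ the $x_i$ are bounded, so $(x_i-1)\ln x_i$ is at least a positive constant times $(x_i-1)^2$. There are therefore $c_1,c_2>0$ such that, for $w\in\Omega$ and $\alpha\le1/2$,
$$\Phi(w')\le\Phi(w)-(c_1\alpha-c_2\alpha^2)\sum_i(x_i-1)^2 .$$
Take $\alpha_0=\min\{1/2,c_1/(2c_2)\}$. The iterates then stay in $\Omega$. Since $\sum_t\alpha_t=\infty$, a subsequence converges to a point $w^*$ at which all $x_i=1$. This is the unique minimizer of $\Phi$. As $\Phi$ never increases, the whole sequence converges to $w^*$. Thus $F(z_i)\to1/w_i^*=h^*(z_i)$, where $h^*=h_{w^*}$.

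Finally, $1/u\ge1-\ln u$ gives, for any $h\in\mathcal H$ that is positive on the data,
$$\sum_i\frac1{h(z_i)}\ge\sum_iw_i^*\Big(1-\ln\frac{h(z_i)}{h^*(z_i)}\Big)\ge\sum_iw_i^*=\sum_i\frac1{h^*(z_i)}.\qquad\square$$

The limiting training loss is thus no better than that of one unweighted call to the learner.

## 6 Discussion and future work

We have shown that a maximum likelihood learner can be boosted to the best mixture, and we have determined the optimal exponent of the number of calls at every accuracy. Theorem 3 applies to every method that reaches the class only through weighted fits, including the implementation in [16] and EM restarted from random assignments.

These are worst-case bounds for a black-box learner. For Bayesian networks $M$ is exponential in the number of parameters, and an algorithm that exploits a particular class may do much better. We report no experiments. Proposition 1 does not cover line search with a relearned graph, so it does not conflict with the gains observed in [16].

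We have not optimized the factors in $n$ and $\epsilon$. It would also be useful to bound the sum in (3) directly for structured classes and typical data, since this sum is the only place where the size of the class enters the analysis.

## References

[1] D. Aldous and U. Vazirani. "Go with the winners" algorithms. In *Proc. FOCS*, 1994.

[2] E. Arıkan. An inequality on guessing and its application to sequential decoding. *IEEE Trans. Information Theory*, 42(1), 1996.

[3] H. Ashtiani, S. Ben-David, and A. Mehrabian. Sample-efficient learning of mixtures. In *Proc. AAAI*, 2018. arXiv:1706.01596.

[4] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48, 2001.

[5] Z. Cranko and R. Nock. Boosted density estimation remastered. In *Proc. ICML*, 2019. arXiv:1803.08178.

[6] R. G. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Trans. Information Theory*, 11(1), 1965.

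[7] A. Grover and S. Ermon. Boosted generative models. In *Proc. AAAI*, 2018. arXiv:1702.08484.

[8] E. Hazan and T. Koren. The computational power of optimization in online learning. In *Proc. STOC*, 2016. arXiv:1504.02089.

[9] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *Proc. SoCG*, 1994. (An early use of fits to small random subsamples to recover components, as in Theorem 2.)

[10] J. Q. Li and A. R. Barron. Mixture density estimation. In *Proc. NIPS*, 1999.

[11] B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Annals of Statistics*, 11(1), 1983.

[12] R. Lyons. Random walks, capacity and percolation on trees. *Annals of Probability*, 20(4), 1992.

[13] C. Meek, B. Thiesson, and D. Heckerman. Staged mixture modelling and boosting. In *Proc. UAI*, 2002.

[14] A. Rakhlin, D. Panchenko, and S. Mukherjee. Risk bounds for mixture density estimation. *ESAIM: Probability and Statistics*, 9, 2005.

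[15] G. Ridgeway. Looking for lumps: boosting and bagging for density estimation. *Computational Statistics & Data Analysis*, 38(4), 2002.

[16] S. Rosset and E. Segal. Boosting density estimation. In *Proc. NIPS*, 2002.

[17] Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

[18] P. Smyth and D. Wolpert. Linearly combining density estimators via stacking. *Machine Learning*, 36, 1999.

[19] I. Tolstikhin, S. Gelly, O. Bousquet, C.-J. Simon-Gabriel, and B. Schölkopf. AdaGAN: boosting generative models. In *Proc. NIPS*, 2017.

[20] R. Zhao and R. M. Freund. Analysis of the Frank–Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. *Mathematical Programming*, 199, 2023.
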